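# The Cost of Hidden Node Sets for Anomaly Detection in Dynamic Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The traffic in a network can change because its members behave differently, or merely because different members are active. La Fond, Neville and Gallagher proposed size consistent statistics to separate these effects and reported that they converge quickly. We determine how many messages any statistic needs for this purpose.

We consider two snapshots of independent messages, each drawn from a distribution on at most $k$ pairs of $n$ nodes, where $n\le k\le\binom n2$. The active node sets are visible only through the messages. The task is to decide whether the two distributions are restrictions of one distribution to two node sets, or are $\varepsilon$-far in total variation from every such pair. For fixed $\varepsilon\le 2/5$, the worst-case number of messages is, up to constant factors,
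$$\max\Big\{k^{2/3},\ \min\big\{(nk)^{4/9},\ n^{8/11}k^{2/11}\big\}\Big\}.$$
If the node sets are supplied, the order is $k^{2/3}$. When $k$ is proportional to $n$, hiding them therefore raises the cost from $n^{2/3}$ to $n^{8/9}$.

**Table I. Glossary of terms**

| Term | Meaning |
|---|---|
| $V^*$ | The $n$ possible nodes |
| $E(U)$ | The cells (unordered node pairs) inside $U$ |
| $V_1,V_2$ | Active node sets of the two snapshots |
| $P=(p_e),\ Q=(q_e)$ | Message distributions of the two snapshots |
| $k$ | Bound on the number of nonzero cells in each of $P,Q$ |
| $m$ | Scale of the number of messages |
| $x,\ z$ | Sampling levels $\min(1,m/n)$ and $\min(1,m/k)$ |
| $\Delta(P,Q)$ | Distance from normal behavior |

## 1. Introduction

Consider two days of e-mail traffic. Two people exchange messages on the first day and none on the second. This may be sampling noise, one of them may have been away, or their relationship may have changed. A detector for structural anomalies should respond only to the last explanation.

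La Fond, Neville and Gallagher [10] treat this as a hypothesis test in which the node count and message count are confounding factors. In their model, a snapshot is produced by restricting a matrix of interaction probabilities to a set of nodes and then sampling messages. Their Probability Mass Shift statistic compares two snapshots on the nodes they share. They establish its limiting value and list it as converging fast, but they do not bound the number of messages needed for detection.

That number depends on whether the node set is observed. The definitions in [10] include the node set as part of the graph, while the procedure that processes a message stream builds it from the endpoints of the messages. In the second setting, which we study, an absent node looks exactly like an active node that happened to be silent.

The following count suggests the answer. Suppose that $m<n$ messages fall evenly on $k$ cells and $n$ nodes. About $mz$ cells receive two messages. Such a cell is evidence of an anomaly when both endpoints are also known to be active on both days. Four further messages at the endpoints show this, and they occur with probability about $x^4$. So do two at the endpoints and one more on the cell, with probability about $x^2z$. Against noise of order $\sqrt m$, this evidence is useful when
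$$mz\,x^2\max(z,x^2)\gtrsim\sqrt m .$$

Many more common configurations of messages also carry information. The main work of this paper is to construct networks on which all of that information is cancelled or hidden at once.

For two snapshots and a fixed distance $\varepsilon\le2/5$, our contributions are:

- We prove a lower bound for every statistic computed from the messages. It exceeds the classical two-sample rate $k^{2/3}$ by a polynomial factor whenever $k\le n^{3/2-\Omega(1)}$.
- We show that the bound persists if false positives need only be controlled for uniformly random node sets, as in [10]. The anomalous pairs remain unrestricted.
- We give a statistic that matches the bound up to a constant factor for all $n\le k\le\binom n2$.

## 2. Problem Definition and Data Model

For a distribution $P^*$ on $E(V^*)$, write $P^*|U$ for $P^*$ conditioned on $E(U)$. This is defined when $P^*(E(U))>0$.

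**Definition 1.** A pair $(P,Q)$ is *normal* if $P=P^*|V_1$ and $Q=P^*|V_2$ for some $P^*,V_1,V_2$. Let
$$\Delta(P,Q)=\inf_{(P',Q')\text{ normal}}\big[\mathrm{TV}(P,P')+\mathrm{TV}(Q,Q')\big].$$
The pair is *$\varepsilon$-anomalous* if $\Delta(P,Q)\ge\varepsilon$.

**Problem definition:** Unknown distributions $P,Q$ have at most $k$ nonzero cells each. Given independent messages from both, flag each normal pair with probability at most $1/3$ and each $\varepsilon$-anomalous pair with probability at least $2/3$.

Let $m_{\rm hidden}$ be the least number of messages per snapshot for which this is possible. Define $m_{\rm known}$ in the same way for a detector that is also given sets $V_1,V_2$, with $P$ supported on $E(V_1)$ and $Q$ on $E(V_2)$. For a normal pair, these are sets as in Definition 1. Put
$$R=\begin{cases}(nk)^{4/9}, & n\le k\le n^{14/13},\\ n^{8/11}k^{2/11}, & n^{14/13}\le k\le n^{3/2},\\ k^{2/3}, & n^{3/2}\le k\le\binom n2.\end{cases}$$

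**Theorem 1. Message Complexity of Anomaly Detection.**
*Fix $0<\varepsilon\le2/5$. For all sufficiently large $n$ and all $n\le k\le\binom n2$,*
$$m_{\rm hidden}=\Theta(R),\qquad m_{\rm known}=\Theta(k^{2/3}),$$
*with constants depending only on $\varepsilon$.*

*The lower bound on $m_{\rm hidden}$ also holds under a weaker false positive requirement. For each $P^*$ with at most $k$ nonzero cells, the false positive probability need only be at most $1/3$ on average over independent, uniformly random sets $V_1,V_2$ whose sizes are $\mathrm{Bin}(n,0.999)$.*

The rate for $m_{\rm known}$ is the familiar one from closeness testing, and we include it for comparison. Section 4 proves the upper bounds, and Sections 5 and 6 prove the lower bounds. All $o(1)$ terms are as $n\to\infty$, uniformly in $k$.

Throughout, let
$$w=x^2\max(z,x^2),\qquad \psi(m)=\sqrt m\,zw .$$
For $m\le n$ we have $\psi(m)=\max\{m^{9/2}/(nk)^2,\ m^{11/2}/(n^4k)\}$. For $n\le m\le k$ we have $\psi(m)=m^{3/2}/k$. Consequently
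$$\psi(R)=1,\qquad \psi(m)/\sqrt m\ \text{ is nondecreasing}. \tag{1}$$
Also $R\ge n^{8/9}$ always, and $R\le n$ when $k\le n^{3/2}$.

## 3. Properties of Normal and Anomalous Pairs

**Claim 2.** *Let $P,Q$ be supported on $E(V_1),E(V_2)$ respectively. If $q_e=\lambda p_e$ on $E(V_1\cap V_2)$ for some $\lambda>0$, then $(P,Q)$ is normal. Every normal pair has this form.*

*Proof.* Take $P^*$ proportional to $p$ on $E(V_1)$, to $q/\lambda$ on $E(V_2)$, and zero elsewhere. The converse is immediate. ∎

Write $r_e=p_e+q_e$, and $\theta_e=p_e/r_e$ when $r_e>0$. Let $d_P(v)=\sum_{e\ni v}p_e$, and define $d_Q$ likewise. An anomalous pair has two groups of cells with different values of $\theta_e$, on nodes that are reasonably active in both snapshots.

**Lemma 3.** *Let $\Delta(P,Q)\ge\varepsilon$, where $0<\varepsilon\le1$, and put $\eta=\varepsilon/20$. Let $H=H_1\cap H_2$, where*
$$H_1=\{v:d_P(v)\ge\eta(d_Q(v)+1/n)\},\qquad H_2=\{v:d_Q(v)\ge\eta(d_P(v)+1/n)\}.$$
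*There are sets $F_1,F_2\subseteq\{e\in E(H):r_e\ge\eta/k\}$, each of $r$-mass at least $\eta$, such that $\theta_f-\theta_e\ge\eta$ for all $e\in F_1$ and $f\in F_2$.*

*Proof.* The $P$-mass outside $E(H_1)$ is at most $\sum_{v\notin H_1}d_P(v)\le3\eta$. The same holds for $Q$ and $H_2$.

Fix $\theta\in(0,1)$ and let $\phi(\theta)=\sum_{e\in E(H)}r_e|\theta_e-\theta|$. Set $p$ to zero outside $E(H_1)$ and $q$ to zero outside $E(H_2)$. On $E(H)$, replace $(p_e,q_e)$ by $(\theta r_e,(1-\theta)r_e)$. Each vector moves by at most $3\eta+\phi(\theta)$ in $\ell_1$.

By Claim 2, the new vectors normalize to a normal pair. Normalizing at most doubles the $\ell_1$ error, so $\varepsilon\le6\eta+2\phi(\theta)$. If a new vector is zero, then it moved by $1$ and this inequality still holds. Thus $\phi\ge7\eta$, on all of $[0,1]$ by continuity.

Discard the cells with $r_e<\eta/k$, which have mass at most $2\eta$. The remaining cells of $E(H)$ contribute at least $5\eta$ to every $\phi(\theta)$, so their mass is at least $5\eta$. Let $\theta_0$ be their $r$-weighted median of $\theta_e$.

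Cells with $|\theta_e-\theta_0|<\eta$ contribute at most $2\eta$ to $\phi(\theta_0)$. Hence, on one side of $\theta_0$, the remaining cells at distance at least $\eta$ have mass at least $3\eta/2$. The opposite side, including $\theta_0$ itself, has mass at least $5\eta/2$. These are the two sets. ∎

The next lemma gives a way to certify that a pair is anomalous.

**Lemma 4.** *If $|P(E(U))-Q(E(U))|\le\tau$ for every node set $U$, then $\Delta(P,Q)\ge(\mathrm{TV}(P,Q)-\tau)/2$.*

*Proof.* Let $(P',Q')$ be normal with node sets $V_1,V_2$, and let $d=\mathrm{TV}(P,P')+\mathrm{TV}(Q,Q')$. Since $Q'(E(V_2))=1$, we have $P'(E(V_2))\ge1-d-\tau$. So $P'$ puts at least this mass on $E(V_1\cap V_2)$, and by symmetry so does $Q'$. They are proportional there, which gives $\mathrm{TV}(P',Q')\le d+\tau$. Hence $\mathrm{TV}(P,Q)\le2d+\tau$. ∎

## 4. Network Statistics

### 4.1 Conventional Statistics

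**Probability Mass Shift.** This statistic [10] is a squared distance between rescaled versions of $P$ and $Q$ on $E(V_1\cap V_2)$. Where its population value is defined, it vanishes exactly when the proportionality in Claim 2 holds. Our null hypothesis is thus the one that Mass Shift is built to test. We keep its idea of comparing snapshots on their common nodes.

**Closeness statistics.** Testing $P=Q$ on $k$ cells at constant distance takes $\Theta(k^{2/3})$ samples. The problem was introduced by Batu et al. [1]. The lower bound is due to Valiant [12] and the matching upper bound to Chan et al. [4]. These tests flag normal pairs whose node sets differ substantially. For our problem, we know of no earlier bounds beyond the lower bound of order $k^{2/3}$ that their methods give and the $O(k)$ cost of learning both distributions.

**Higher-order statistics.** Canonne et al. [3] obtain the exponent $6/7$ for conditional independence of two binary variables at constant distance. They match moments by finite differences and hide the remainder behind heavy cells. Masking by heavy cells goes back to [1, 12], and we use it in the Poisson framework of Diakonikolas and Kane [6]. Our lower bound borrows both devices. The new difficulty is that cells interact through their endpoints, so entire connected components must be matched.

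**Other tests for graphs and restrictions.** Fei [7] tests properties of the support of one edge distribution, such as triangle-freeness. He and Nadimpalli [9] test whether a known distribution has been truncated by a junta. Ghoshdastidar et al. [8] and Dan [5] compare populations of random graphs with and without vertex correspondence. None of these treats two unknown edge distributions restricted to hidden node sets.

### 4.2 Proposed Statistic

**Paired Mass Shift.** Suppose that the message count of each snapshot is Poisson. The detection process is:

1. Divide each snapshot into two batches by fair coin flips.
2. Let $S$ be the set of nodes that appear in the first batch of both snapshots.
3. Pool the second batches. In each cell of $E(S)$, order the messages at random and form consecutive disjoint pairs, discarding a leftover message.
4. Let $L$ be the total number of pairs. Let $I_i,I_i'$ indicate whether the two messages of pair $i$ came from the first snapshot. Compute
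$$Z=\sum_{i=1}^L I_iI_i'-\frac1L\Big(\sum_{i=1}^L I_i\Big)\Big(\sum_{i=1}^L I_i'\Big),$$
with $Z=0$ if $L=0$.
5. Flag an anomaly if $Z>\sqrt{L\ln(1/\alpha)}$.

**Theorem 5. False Positive Rate.**
*For every normal pair and any two Poisson means, the process raises a flag with probability at most $\alpha$.*

*Proof.* Condition on the first batches and on the pooled cell counts of the second batches, and assume $L\geq1$. The $2L$ indicators are independent, and the two in pair $i$ have a common mean $\vartheta_i$. Therefore
$$\mathbb EZ=\sum_i(\vartheta_i-\bar\vartheta)^2, \tag{2}$$
where $\bar\vartheta$ is the average of the $\vartheta_i$. Changing one indicator changes $Z$ by at most $1$. McDiarmid's inequality [11] gives, for either sign,
$$\Pr[\pm(Z-\mathbb EZ)\ge u]\le e^{-u^2/L}. \tag{3}$$
For a normal pair, $S\subseteq V_1\cap V_2$. All $\vartheta_i$ are then equal by Claim 2, so $\mathbb EZ=0$. ∎

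**Theorem 6. False Negative Rate.**
*Fix $\varepsilon,\alpha\in(0,1)$. There is $A=A(\varepsilon,\alpha)\ge1$ such that, if both Poisson means are $2m$ and $m\ge AR$, each $\varepsilon$-anomalous pair with at most $k$ nonzero cells per snapshot is missed with probability at most $\alpha+o(1)$. If $V_1,V_2$ are supplied and we take $S=V_1\cap V_2$, then $m\ge Ak^{2/3}$ suffices.*

*Proof.* Here $c$ denotes positive constants depending only on $\varepsilon$. Take $H,F_1,F_2$ from Lemma 3, and let $F$ be either $F_1$ or $F_2$.

*Mass retained by the first batch.* Put $d=d_P+d_Q$. Call $v\in H$ *heavy* if $d(v)\ge n^{-2/3}$, and *light* otherwise. On $H$, both $d_P$ and $d_Q$ are at least $\eta d/2$. Since $m\ge n^{8/9}$, all heavy nodes lie in $S$ except with probability at most $2n\exp(-\eta n^{2/9}/2)$.

For the analysis, assign each first-batch message to its cell or to one of its two endpoints, with probability $1/3$ each. The numbers assigned to distinct cells and nodes in the two snapshots are independent Poisson variables.

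For $e\in F$, let $J_e$ indicate the following event: in each snapshot, either $e$ is assigned a message or every light endpoint of $e$ is assigned one. If $J_e=1$ and all heavy nodes lie in $S$, then $e\in E(S)$.

In each snapshot, a node of $H$ is assigned a message with probability at least $cx$. In at least one snapshot, $e$ is assigned a message with probability at least $cz$. Hence $\mathbb EJ_e\ge cw$.

The covariance of $J_e$ and $J_f$ is zero unless $e$ and $f$ share a light endpoint. This includes the case $e=f$, because $J_e\equiv1$ when both endpoints are heavy. So $Y=\sum_{e\in F}r_eJ_e/\mathbb EJ_e$ has mean at least $\eta$, and
$$\operatorname{Var}Y\le\frac1{cw}\sum_{v\text{ light}}d(v)^2\le\frac{4n^{-2/3}}{c\,n^{-4/9}}=o(1).$$
With probability $1-o(1)$, the set $F\cap E(S)$ therefore has $r$-mass at least $cw$.

*Pairs formed by the second batch.* Let $N\sim\mathrm{Poi}(\lambda)$, and put $\omega(\lambda)=\Pr[N\text{ odd}]=(1-e^{-2\lambda})/2$. By concavity,
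$$\mathbb E\lfloor N/2\rfloor=\int_0^\lambda\omega\ \ge\ \tfrac12\lambda\omega(\lambda)\ \ge\ \tfrac15\lambda\min(1,\lambda).$$
The Poisson Poincaré inequality [2] states that $\operatorname{Var}f(N)\le\lambda\,\mathbb E(f(N+1)-f(N))^2$. It gives $\operatorname{Var}\lfloor N/2\rfloor\le\lambda\omega(\lambda)\le2\,\mathbb E\lfloor N/2\rfloor$.

Apply these bounds with $\lambda=mr_e\ge\eta m/k$. By Chebyshev's inequality, with probability $1-o(1)$ each of $F_1,F_2$ supplies at least $cmzw$ pairs, and $L\le2m$.

*Detection.* A pair in cell $e$ has $\vartheta_i=\theta_e$. One of the two groups lies entirely at distance at least $\eta/2$ from $\bar\vartheta$. By (1) and (2),
$$\mathbb EZ\ge cmzw=c\sqrt m\,\psi(m)\ge c\sqrt{Am}.$$
For large $A$ this is at least twice the threshold, and (3) finishes the proof.

If the node sets are supplied, then $H\subseteq S$ and the first step is unnecessary. The remaining steps give $\mathbb EZ\ge cmz\ge c\sqrt{Am}$. ∎

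A $\mathrm{Poi}(2m)$ count is at most $3m$ with probability $1-o(1)$. Taking $\alpha=1/4$ thus proves both upper bounds in Theorem 1.

## 5. Synthetic Networks

We now construct normal and anomalous networks that no statistic can separate. From here on, $\kappa>0$ is a small absolute constant, chosen last. The letter $C$ denotes absolute constants that do not depend on $\kappa$.

### 5.1 Cores and Masks

A *rate model* gives each cell rates $(a_e,b_e)$. Its message counts in the two snapshots are independent Poisson variables with these means. Its pair of distributions is $(a/\|a\|_1,\ b/\|b\|_1)$. We will construct two random rate models with the following properties.

1. With probability $1-o(1)$, each fits on $n$ nodes and $k$ cells and has total rate at least $0.99m$ per snapshot. The first has a normal pair and the second a $2/5$-anomalous pair.
2. The laws of their observations are within total variation $1/4+o(1)$.

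This rules out a detector with $\lfloor m/2\rfloor$ messages. With probability $1-o(1)$ each snapshot contains that many, and a random subsample consists of independent draws from its distribution. The detector would then separate the two laws by $1/3-o(1)$. When a model does not fit, its observation may be defined arbitrarily.

**The core.** A *balanced* cell has rates $(2z,2z)$. A *split* cell has rates $(4z,0)$ or $(0,4z)$, chosen by a fair coin.

We couple their observations. Draw $\mathrm{Poi}(4z)$ messages and give each a random snapshot label, which produces the balanced observation. Giving every message the label of the first produces the split observation. The two agree when there is at most one message.

**Lemma 7.** *Let $m\le k$. Suppose that between $0.995k/2$ and $1.005k/2$ cells, on at most $k/10^6$ nodes, are split independently. Suppose that all other cells have total rate at most $m/100$ per snapshot. With probability $1-o(1)$, both total rates are at least $0.99m$ and the pair is $2/5$-anomalous.*

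*Proof.* Let $a^\circ,b^\circ$ be the rates on the split cells. For a node set $U$, the difference $a^\circ(E(U))-b^\circ(E(U))$ is $4z$ times a sum of at most $k$ independent signs. By Hoeffding's inequality, its absolute value exceeds $m/100$ with probability at most $2e^{-k/320000}$. A union bound over $2^{k/10^6}$ sets shows that, with probability $1-o(1)$, this happens for no $U$.

Then $\|a^\circ\|_1$ and $\|b^\circ\|_1$ lie in $[0.99m,1.01m]$. So $P,Q$ are within $0.03$ of $a^\circ/m,\ b^\circ/m$ in $\ell_1$. These two vectors have disjoint supports and combined mass at least $1.99$, so $\mathrm{TV}(P,Q)\ge0.96$. Apply Lemma 4 with $\tau=0.07$. ∎

**Patterns.** A *pattern* $T$ is an isomorphism class of trees with at least one edge, in which each edge carries a pair of message counts other than $(0,0)$. Let $|T|$ be its total number of messages.

There are at most $16^j$ patterns with $|T|=j$. Indeed, there are at most $4^\ell$ trees with $\ell$ edges, $\binom{j-1}{\ell-1}$ ways to distribute the messages, and $2^j$ ways to divide them between snapshots.

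The *profile* of an observation is the vector that counts its connected components of each pattern. Put $B=10^5$, and for a vector $X$ indexed by patterns let
$$\|X\|=\sum_TB^{|T|}|X_T|.$$

**The mask.** For each pattern $T$, take $\mathrm{Poi}(mB^{-|T|})$ disjoint copies of its underlying tree. An edge that carries $j_e$ messages in $T$ receives rates $(j_e,j_e)$.

The total rate of the mask per snapshot has mean at most $m\sum_jj(16/B)^j<m/2000$ and variance $O(m)$. So with probability $1-o(1)$, the mask has rate at most $m/1000$, at most $m/1000$ cells, and at most $m/500$ nodes.

Call a copy *successful* if its messages reproduce $T$ exactly. This has probability at least $e^{-2|T|}$. In Section 5.3, each node is also removed from each snapshot independently with probability $\rho=10^{-3}$. The success probability is then still at least $(1-\rho)^{4|T|}e^{-2|T|}\ge B^{-|T|}$.

By Poisson thinning, the numbers $M_T$ of successful copies are independent Poisson variables with means $\mu_T\ge mB^{-2|T|}$. They are also independent of the unsuccessful copies.

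**Lemma 8.** *For any two fixed profiles $X_0,X_1$,*
$$\mathrm{TV}(M+X_0,\ M+X_1)\le\|X_1-X_0\|/\sqrt m .$$

*Proof.* If $N\sim\mathrm{Poi}(\mu)$, then $\mathrm{TV}(N,N+1)=\frac12\mathbb E|N/\mu-1|\le\mu^{-1/2}$. Pass from $X_0$ to $X_1$ one unit at a time. ∎

### 5.2 Known Node Sets

**Claim 9.** *Both $m_{\rm known}$ and $m_{\rm hidden}$ are $\Omega(k^{2/3})$, even when normal pairs use the random node sets of Theorem 1.*

*Proof.* Let $m=\kappa k^{2/3}$. Take $\lfloor k/2\rfloor$ balanced cells and the part of the mask that consists of one-edge patterns. Place these cells on distinct, uniformly random pairs among $\min(n,\lfloor k/10^6\rfloor)$ fixed nodes. For large $n$ there are at least $k$ such pairs.

Remove each node from each snapshot independently with probability $\rho$, and reveal $V_1,V_2$. This is the normal model. In the anomalous model, split the core cells inside $V_1\cap V_2$. These form a fraction $(1-\rho)^4+o(1)>0.995$ of the core with probability $1-o(1)$. The other cells then have total rate at most $m/100$ per snapshot, and Lemma 7 gives property 1.

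Couple the models so that they agree outside $E(V_1\cap V_2)$, and use the coupling of Section 5.1 inside. Given the node sets and the outside observation, the inside observation is invariant under permutations of cells. Its law is thus determined by the number of cells that show each pair of counts. We regard these numbers as profiles $X_0+M$ and $X_1+M$ on one-edge patterns, where $M$ counts the successful mask cells.

To apply Lemma 8 given $V_1,V_2$, we place the mask cells first, as follows. Send each one inside or outside independently, in proportion to the number of pairs there, and then choose distinct positions at random. Among $N$ available pairs, the hypergeometric and binomial laws of the inside count of $u$ cells differ by $O(u/N)$ in total variation. The same bound covers the effect of the mask on the inside count of the core, as follows. Adding the $u\le m$ mask cells changes the fraction of free pairs that lie inside by $O(\sqrt m/N)$ in expectation. This shifts that count by $O(k\sqrt m/N)=o(\sqrt k)$, while its largest point probability is $O(k^{-1/2})$. To avoid relying on these approximations, we make the independence exact by a small change of construction.

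Partition the available pairs at random into a *core zone*, containing each pair independently with probability $3/4$, and a *mask zone*. Place the core uniformly in the core zone. Give each pair of the mask zone, independently, a $\mathrm{Poi}(mB^{-|T|}/N')$ number of mask edges for each one-edge pattern $T$, where $N'$ is the size of that zone. Add the rates of mask edges that land on the same pair. All the size bounds above still hold. Now the mask edges inside and outside $E(V_1\cap V_2)$ are independent Poisson families. With probability $1-o(1)$, at least half of the mask zone lies inside.

Condition on the zones, the node sets, everything outside, both core observations, and all mask-zone pairs other than those that are empty or hold a single successful edge. The successful counts $M_T$ inside are then multinomial. With probability $1-o(1)$, their means are at least $mB^{-2|T|}$ and the empty class has mean at least $m$. Adding one unit to coordinate $T$ of such a multinomial, and removing one from the empty class, changes its law by at most $CB^{|T|}/\sqrt m$. To see this, condition on the other coordinates and use the largest point probability of a binomial. So Lemma 8 holds with an extra factor $C$.

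The core observations differ only on cells with at least two messages. Hence
$$\mathbb E\|X_1-X_0\|\le k\sum_{j\ge2}(4zB)^j\le Cmz .$$
The distance between the two laws is at most $C\sqrt m\,z+o(1)=C\kappa^{3/2}+o(1)$. For small $\kappa$ this gives property 2. ∎

### 5.3 Hidden Node Sets

It remains to treat $n\le k\le n^{3/2}$. Let $m=\kappa R$, so that $z\le x\le\kappa$ and $\psi(m)\le\sqrt\kappa$.

The *state* of a node is the set of snapshots in which it is active. A cell keeps its rate in a snapshot if both endpoints are active there, and otherwise has rate zero. A cell is *full* if it keeps its rate in both snapshots.

The core and the mask no longer suffice, because the core changes the profile by about $mz$, which may be far larger than $\sqrt m$. We cancel most of this change with small trees. Put $y=x^{1/10}$.

- A *base corrector* is a tree with one to four edges, each with rates $(u_e,u_e)$ for some $u_e\in\{y,2y,\dots,45y\}$. We fix one labelled copy of each such tree.
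- A *plain corrector* is a base corrector together with a state for each node.
- A *tilted corrector* is a plain corrector in which one full edge has its rates changed to $(u_e+\delta,\ u_e-\delta)$, where $\delta=\pm xz$.

The number of corrector types is bounded by an absolute constant. For small $\kappa$, each corrector has total rate at most $1$ per snapshot.

**The normal model.** Take the disjoint union of three parts.

1. A core on $n_0=\lfloor n/10^6\rfloor$ nodes, in which each pair is a balanced cell independently with probability $k/(n_0(n_0-1))$.
2. The mask.
3. An independent $\mathrm{Poi}(\rho^{-10}C_1m\sqrt x)$ number of copies of each base corrector, where $C_1$ is the absolute constant of Lemma 11.

Place this union on $V^*$ by a uniformly random injection. Its normalized rates form $P^*$. Then remove each node from each snapshot independently with probability $\rho$. This gives the random node sets of Theorem 1.

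By Poisson thinning, the plain correctors $G$ occur in independent Poisson numbers with means $\lambda_G\ge C_1m\sqrt x$. Put $\lambda_G=0$ for tilted $G$.

**The anomalous model.** Draw the core, the mask and their node states in the same way. Let $\sigma$ denote the states of the core nodes. Split every full core cell. Include $\mathrm{Poi}(\lambda_G+\gamma_G)$ copies of each plain or tilted corrector $G$, where $\gamma_G=\gamma_G(\sigma)$ is given by Lemma 11. Place the result on $V^*$ at random.

In both models, the expected number of correctors is at most $Cm\sqrt x\le m/2000$. With probability $1-o(1)$ there are at most $m/1000$ of them, the core has $(1+o(1))k/2$ cells, and a fraction $(1-\rho)^4+o(1)>0.995$ of these are full. Everything other than the full core cells then has rate at most $m/100$ per snapshot. Lemma 7 gives property 1. The next section proves property 2.

## 6. Local Anomaly Decomposition

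Throughout this section we condition on $\sigma$, and all bounds are uniform in $\sigma$. Couple the two cores as in Section 5.1, so that they have the same pooled message count in every cell. Let $X$ be the anomalous core profile minus the normal core profile, and let $D=\mathbb EX$.

A core pair receives at least $j\ge1$ messages with probability at most $C(x/n)(4z)^{j-1}$, independently of other pairs. Therefore
$$\Pr[\text{the observed core contains a cycle}]\le\sum_{\ell\ge3}(Cx)^\ell\le Cx^3 . \tag{4}$$
By Cayley's formula, the expected number of tree components with $\ell$ edges and $j$ messages is at most
$$\binom{n_0}{\ell+1}(\ell+1)^{\ell-1}\,2^j\,(Cx/n)^\ell(4z)^{j-\ell}\ \le\ C^jm\,x^{\ell-1}z^{j-\ell}. \tag{5}$$

### 6.1 Cancelling the Expected Difference

Give each edge $e$ of a tree two variables $s_e,t_e$, one for each snapshot, and put
$$h_e=\frac{s_e+t_e}2,\qquad g_e=\frac{s_e-t_e}2 .$$
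A monomial in the $s_e,t_e$ specifies message counts on the tree, and hence a profile. Extend this map linearly to power series, and denote it by $f\mapsto[f]$.

Let $\|f\|$ be the sum of the absolute coefficients of $f$, with a monomial of degree $j$ weighted by $B^j$. This norm is submultiplicative, and $\|[f]\|\le\|f\|$.

A corrector $G$ with rates $(a_e,b_e)$ has expected profile $[\Phi_G]$, where
$$\Phi_G=\prod_e\exp\big(a_e(s_e-1)+b_e(t_e-1)\big),\qquad\|\Phi_G\|\le C .$$

Consider a product $\prod_e\xi_e^{j_e}$ over a tree with at most four edges, with all $j_e\ge1$ and $\sum_e j_e\le5$. Call it *admissible* if some choice of node states makes every edge active in at least one snapshot, with

- $\xi_e=h_e$ on full edges,
- $\xi_e=s_e$ on edges active only in the first snapshot, and
- $\xi_e=t_e$ on edges active only in the second.

**Lemma 10.** *Every admissible product is within $Cx^4$ in norm of a combination $\sum_G\beta_G\Phi_G$ with $\sum_G|\beta_G|\le Cx^{-1/2}$. The $G$ are plain correctors on the same tree with the same node states.*

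*Proof.* An edge with base rate $iy$ contributes the factor $\exp(iy'(\xi_e-1))$ to $\Phi_G$. Here $y'=2y$ for a full edge and $y'=y$ otherwise.

The Vandermonde matrix on $1,\dots,45$ is invertible. So for each $0\le d\le5$ there are absolute constants $\beta_{d,i}$ with $\sum_i\beta_{d,i}\,i^r=d!\,\mathbf 1[r=d]$ for $0\le r\le44$. Expanding the exponentials gives
$$\Big\|(y')^{-d}\sum_{i=1}^{45}\beta_{d,i}\,e^{iy'(\xi_e-1)}-(\xi_e-1)^d\Big\|\le Cy^{45-d}\le Cx^4 .$$
By the binomial theorem, $\xi_e^{j_e}$ has an approximation with error $Cx^4$ whose absolute coefficients sum to at most $Cy^{-j_e}$. Multiply over the edges and use $y^{-5}=x^{-1/2}$. ∎

**Lemma 11.** *There is an absolute constant $C_1$ such that, for small $\kappa$, there are numbers $\gamma_G$ with $|\gamma_G|\le C_1m\sqrt x$, nonnegative for tilted $G$, and*
$$\Big\|D+\sum_G\gamma_G[\Phi_G]\Big\|\le Cmzw .$$

*Proof.* The *shape* of a tree component records the tree, its node states, and its pooled message counts $j_e$. Given the shape, the snapshot labels are independent across edges.

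A full edge has generating polynomial $h_e^{j_e}$ in the normal model and $(s_e^{j_e}+t_e^{j_e})/2$ in the anomalous model. Any other edge has the same polynomial $\xi_e^{j_e}$ in both, with $\xi_e\in\{s_e,t_e\}$. Hence $D=\sum\nu\,[f]$, summed over shapes, where $\nu$ is the expected number of components of the shape and
$$f=\Big(\prod_{e\text{ full}}\frac{s_e^{j_e}+t_e^{j_e}}2-\prod_{e\text{ full}}h_e^{j_e}\Big)\prod_{e\text{ not full}}\xi_e^{j_e}.$$
For a shape with $\ell$ edges and $j$ messages, $\|f\|\le2B^j$. Call an edge *repeated* if it is full and $j_e\ge2$. Shapes without a repeated edge have $f=0$. We consider only the others, for which $j>\ell$.

*Large shapes.* Call a shape *small* if $j\le4$ or $(\ell,j)=(4,5)$. Every other shape satisfies one of
$$j=\ell+1\ge6,\qquad x^{\ell-1}z^{j-\ell}=zx^4\cdot x^{j-6};$$
$$j\ge\max(\ell+2,5),\qquad x^{\ell-1}z^{j-\ell}\le z^2x^2\cdot x^{j-5}.$$
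By (5), for small $\kappa$ these shapes contribute at most $Cmzw$ to $\|D\|$.

*Small shapes in which every repeated edge ends at a leaf.* The subtracted term of $f$ is admissible. The first term is an average of products in which each repeated edge carries $s_e^{j_e}$ or $t_e^{j_e}$. Each such product is admissible, because removing a leaf from one snapshot affects only its own edge.

*The remaining small shapes.* Here some repeated edge $e=bc$ has no leaf endpoint. Then $(\ell,j)$ is $(3,4)$ or $(4,5)$, so $j_e=2$ and every other edge has one message. One side of $e$ consists of a single edge. Call it $e'=ab$, where $a$ is a leaf and $b$ has degree two.

Since $(s_e^2+t_e^2)/2-h_e^2=g_e^2$, we have $f=g_e^2\,\xi_{e'}K$. Here $K$ is the product over the edges that touch neither $a$ nor $b$, and $\xi_{e'}$ is $s_{e'}$, $t_{e'}$ or their average. Now use the identities
$$\begin{aligned}
g_e^2s_{e'}&=s_e^2s_{e'}-h_e^2s_{e'}-2g_e\cdot h_es_{e'},\\
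g_e^2t_{e'}&=t_e^2t_{e'}-h_e^2t_{e'}+2g_e\cdot h_et_{e'}.
\end{aligned}\tag{6}$$
The product $s_e^2s_{e'}K$ is admissible, with $a$ and $b$ active only in the first snapshot. The products $h_e^2s_{e'}K$ and $h_es_{e'}K$ are admissible, with $a$ active only in the first snapshot and $b$ in both. The second line is symmetric. So $f$ is a bounded combination of admissible products and of terms $g_e\cdot(\text{an admissible product in which }e\text{ is full})$.

*Collecting terms.* By (5), the small shapes under consideration have total weight $\sum\nu\le Cmz$. Those that need (6) have $\ell\ge3$, so their total weight is at most $Cmzx^2$. Lemma 10 now expresses $-D$, up to an error of norm $Cmzw$, as
$$\sum_G\beta_G[\Phi_G]+\sum_{G,e}\beta_{G,e}[g_e\Phi_G].$$
The sums run over plain $G$ and their full edges $e$, and
$$\sum|\beta_G|\le Cmzx^{-1/2}\le Cm\sqrt x,\qquad\sum|\beta_{G,e}|\le Cmzx^{3/2}.$$

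*Tilting.* For each term of the second sum, let $\delta=\pm xz$ have the sign of $\beta_{G,e}$. Let $G'$ be $G$ tilted by $\delta$ at $e$. Then $\Phi_{G'}=\Phi_G\exp(2\delta g_e)$, so
$$\Big\|\beta_{G,e}\,g_e\Phi_G-\frac{\beta_{G,e}}{2\delta}(\Phi_{G'}-\Phi_G)\Big\|\le C|\beta_{G,e}|\,xz .$$
The coefficient of $\Phi_{G'}$ is nonnegative. The new coefficients have total absolute value at most $Cmzx^{3/2}/(xz)=Cm\sqrt x$. The new errors total at most $Cmz^2x^{5/2}\le Cmzw$. Collecting coefficients defines the $\gamma_G$. ∎

In particular $\lambda_G+\gamma_G\ge0$ for every $G$, so the anomalous model is well defined.

### 6.2 Bounding the Fluctuations

**Lemma 12.** *Let $U_0,U_1$ be the total profiles of the correctors in the two models. For small $\kappa$,*
$$\mathbb E\|X-D\|\le C\sqrt{mz},\qquad\mathbb E\|U_i-\mathbb EU_i\|\le C\sqrt m\,x^{1/4}.$$

*Proof.* Fix a pattern $T$ with $v=\ell+1\le n_0$ nodes and $j$ messages. If $j=\ell$, the coupling gives $X_T=0$, so assume $j>\ell$.

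Write $X_T=\sum_SY_S$, summed over sets $S$ of $v$ core nodes. Here $Y_S$ is the difference between the two models of the indicator that $S$ is a component with pattern $T$. The count in (5) gives
$$\binom{n_0}v\max_S\mathbb E|Y_S|\le\zeta:=C^jmzx^{j-2}.$$
The variances of the $Y_S$ sum to at most $\zeta$. We bound the covariances in two cases.

If $S\ne S'$ overlap, then $Y_SY_{S'}=0$, because the two models have the same components as node sets. Overlapping pairs form a fraction at most $v^2/n_0$ of all pairs. They contribute at most $\zeta^2v^2/n_0$.

If $S,S'$ are disjoint, the only cells that affect both variables lie between $S$ and $S'$. Both variables vanish unless these cells are all empty. That event has probability $p\ge(1-Cx/n)^{v^2}\ge e^{-v^2/n}$, and
$$\mathbb EY_SY_{S'}=\mathbb EY_S\,\mathbb EY_{S'}/p .$$
Since $1/p-1\le(v^2/n)e^v\le C^j/n$, disjoint pairs contribute at most $C^j\zeta^2/n$.

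As $\zeta\le C^jn$, we obtain $\operatorname{Var}X_T\le C^jmzx^{j-2}$. Therefore
$$\mathbb E\|X-D\|\le\sum_{j\ge2}(16B)^j\sqrt{C^jmzx^{j-2}}\le C\sqrt{mz}.$$

Each $U_i$ is a compound Poisson sum of total intensity at most $Cm\sqrt x$. One corrector produces at most two components. It receives at least $j$ messages with probability at most $2^j/j!$. So $\operatorname{Var}(U_i)_T\le Cm\sqrt x\,2^j/j!$ when $|T|=j$. The second bound follows because $\sum_j(16B)^j\sqrt{2^j/j!}$ converges. ∎

**Theorem 13. Indistinguishability of the Two Models.**
*For $n\le k\le n^{3/2}$ and small $\kappa$, the observations of the two models in Section 5.3 are within total variation $C\kappa^{1/4}+o(1)$.*

*Proof.* The nodes are placed at random, so an observation is uniformly distributed given its isomorphism class. It suffices to compare these classes.

Use the same unsuccessful mask copies in both models. Condition on them, on $\sigma$, on both core observations, and on $U_0,U_1$. The vector $M$ of successful mask counts is independent of all these.

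If the observed core has no cycle, then every component is a tree and the profile determines the isomorphism class. By Lemma 8, the conditional distance is at most $\|X+U_1-U_0\|/\sqrt m$.

Given $\sigma$, the vector $X+U_1-U_0$ has mean $D+\sum_G\gamma_G[\Phi_G]$. Averaging, and using (4) with Lemmas 11 and 12, bounds the distance by
$$C\big(x^3+\psi(m)+\sqrt z+x^{1/4}\big)+o(1)\ \le\ C\kappa^{1/4}+o(1).\qquad∎$$

For small enough $\kappa$ this is property 2, so $m_{\rm hidden}=\Omega(R)$ when $k\le n^{3/2}$. Claim 9 covers larger $k$, and the proof of Theorem 1 is complete.

## 7. Conclusions

We have determined, up to constant factors, how many messages are needed to tell a structural change of fixed size from a change in the active nodes. Hiding the node sets costs only a constant factor when $k\ge n^{3/2}$. As the network becomes sparser the cost grows, reaching a factor of order $n^{2/9}$ at $k=n$. The lower bound applies to Mass Shift and to any replacement computed from the same two message streams.

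The matching upper bound supports the design principle of [10]. Comparing snapshots on their common nodes is optimal when those nodes are identified from one batch of messages and the comparison is made, by pairing, on another. It also shows that a record of who was active can save a polynomial factor in messages on a sparse network.

Our bounds are for the worst case, and we have not optimized their constants. We have not determined the dependence on $\varepsilon$, or the benefit of a long history of normal snapshots.

## References

[1] T. Batu, L. Fortnow, R. Rubinfeld, W. D. Smith, and P. White. Testing closeness of discrete distributions. *Journal of the ACM*, 2013.

[2] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[3] C. L. Canonne, I. Diakonikolas, D. M. Kane, and A. Stewart. Testing conditional independence of discrete distributions. *STOC*, 2018. arXiv:1711.11560.

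[4] S.-O. Chan, I. Diakonikolas, G. Valiant, and P. Valiant. Optimal algorithms for testing closeness of discrete distributions. *SODA*, 2014.

[5] S. Dan. Two-sample testing for random graphs without vertex correspondence. arXiv:2610.07503, 2026.

[6] I. Diakonikolas and D. M. Kane. A new approach for testing properties of discrete distributions. *FOCS*, 2016.

[7] Y. Fei. Testing properties of edge distributions. arXiv:2603.22702, 2026.

[8] D. Ghoshdastidar, M. Gutzeit, A. Carpentier, and U. von Luxburg. Two-sample hypothesis testing for inhomogeneous random graphs. *Annals of Statistics*, 2020.

[9] W. He and S. Nadimpalli. Testing junta truncation. arXiv:2308.13992, 2023.

[10] T. La Fond, J. Neville, and B. Gallagher. Size-consistent statistics for anomaly detection in dynamic networks. arXiv:1608.00712, 2016.

[11] C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

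[12] P. Valiant. Testing symmetric properties of distributions. *SIAM Journal on Computing*, 2011.
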